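\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bh}{\mathrm{Bh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hr}{\hat\rho}
\DeclareMathOperator{\artanh}{artanh}

\title{Learning Gaussian Polytrees\\ without Faithfulness or Degree Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polytree is a directed acyclic graph whose skeleton is a forest. Let $p$ be a regular Gaussian distribution on $n$ variables that factorizes according to an unknown polytree. We give a polynomial-time algorithm that takes $O(n\log(n/\delta)(1/\epsilon+\log n))$ samples from $p$ and returns, with probability $1-\delta$, a Gaussian polytree model within Kullback--Leibler divergence $\epsilon$ of $p$. Nothing is assumed about the skeleton, the in-degrees, the strength of the edges or the condition number. We also prove that $\Omega(n\log n/\epsilon)$ samples are necessary. The algorithm is therefore sample-optimal at constant confidence when $\epsilon\le 1/\log n$, and within a logarithmic factor of optimal otherwise.
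\end{abstract}

\noindent\textbf{Keywords:} polytrees, Gaussian Bayesian networks, proper learning, sample complexity.

\section{Introduction}\label{sec:intro}

A polytree (aka singly connected network) is a directed acyclic graph (DAG) that becomes a forest when the directions of its edges are ignored. Polytrees allow a variable to have any number of independent causes, and they still admit exact inference by message passing \citep{Pearl1988}. The problem of learning them goes back to \citep{RebanePearl1987}. For later work see \citep{Dasgupta1999,Lou2021,Choo2024,Wang2024,Harviainen2026}. In this paper, we study proper learning. We are given samples from a distribution $p$ that factorizes according to some polytree, and we must return a distribution that also factorizes according to a polytree and is within Kullback--Leibler (KL) divergence $\epsilon$ of $p$. We solve this problem for all regular Gaussian distributions. Our algorithm runs in polynomial time and uses $O(n\log(n/\delta)(1/\epsilon+\log n))$ samples, where $n$ is the number of variables and $\delta$ the probability of failure. A lower bound of $\Omega(n\log n/\epsilon)$ holds for every learner, proper or not.

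The problem would be much easier if every edge produced a correlation well above the sampling error, and every collider were equally visible. One could then recover the graph up to Markov equivalence and fit it. Conditions of this kind are called strong faithfulness, and we do not assume them. Without them the graph cannot be recovered, and yet its invisible features cannot be ignored. An edge with a negligible correlation may carry an arbitrarily large part of the likelihood. Likewise, many colliders that are undetectable one by one may matter jointly.

Earlier results fall into three groups. The first concerns trees, where every node has at most one parent. The algorithm of \citet{ChowLiu1968} learns them with a nearly optimal number of samples and no faithfulness assumption, both for discrete variables \citep{Bhattacharyya2021,DaskalakisPan2021} and for Gaussian ones, where $\tilde O(n/\epsilon)$ samples suffice \citep{Wang2024}. These results use the fact that the maximum likelihood tree is easy to compute. For polytrees, maximizing the likelihood is NP-hard for discrete data \citep{Dasgupta1999}; see \citep{Harviainen2026} for recent score-based algorithms. The second group assumes part of the structure. Gaussian networks with a known DAG are learned in \citep{Bhattacharyya2022}. \citet{Choo2024} learn discrete polytrees of bounded in-degree when the skeleton is given. They recover the skeleton only under a gap condition on the mutual informations, which leaves the general case open. The third group recovers the graph of a linear polytree model from lower bounds on the edge correlations \citep{Lou2021,Wang2024}. The work \citep{Wang2024} is the closest to ours: it treats trees without faithfulness and polytrees with it, and we supply the remaining case. Guarantees that are free of the condition number are also known for attractive and walk-summable Gaussian models \citep{Kelner2020}, but polytrees need not belong to these classes. To our knowledge, the best previous polynomial-time guarantee for arbitrary Gaussian polytrees is that of the sample covariance matrix. It needs order $n^2/\epsilon$ samples and it is not proper.

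Our algorithm rests on the fact that two nodes of a polytree are joined by a single path. Their correlation is therefore zero or a single product, with no cancellation. In particular, a non-descendant of a node is correlated with at most one of its parents. This gives a version of the exact recovery condition of \citet{Tropp2004} that survives arbitrary ill-conditioning. We exploit it with the square-root lasso \citep{Belloni2011}, after grouping highly correlated variables in the spirit of \citep{Buhlmann2013}. The orientation tests aggregate the collider test of \citet{RebanePearl1987} over many neighbors. The edges that remain unoriented are handled by dynamic programming together with the greedy rule for the knapsack problem \citep{Dantzig1957}.

Section \ref{sec:prelim} fixes notation and collects the statistical tools. Section \ref{sec:polytrees} recalls the properties of Gaussian polytrees and illustrates the two difficulties mentioned above. Sections \ref{sec:adj}, \ref{sec:dir} and \ref{sec:parents} show what can be read reliably from the data about adjacencies, directions and parent sets. Section \ref{sec:learn} assembles a polytree from this information and proves the main theorem. Section \ref{sec:discussion} discusses its limitations, and Appendix A contains the lower bound.

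\section{Preliminaries}\label{sec:prelim}

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $X=(X_v)_{v\in V}$ have a centered Gaussian density $p$ with positive definite covariance matrix. We give the linear combinations of the $X_v$ the inner product $\ip{Z}{Z'}=E[ZZ']$. We write $H_A$ for the span of $\{X_v:v\in A\}$, $p_A$ for the marginal on $A$, and $\rho(x,y)$ for the correlation of $X_x$ and $X_y$. The algorithm is equivariant under rescaling of the variables, so in the analysis we assume that $\|X_v\|=1$.

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and put
\[
\eta=c\sqrt{\epsilon/n},\qquad \theta=1000\,\eta ,
\]
where $c>0$ is a universal constant that is chosen last. All inequalities are claimed for sufficiently small $c$, and the constants hidden in $O(\cdot)$ in the proofs do not depend on $c$. We often use that $\eta\sqrt n\le c$.

The sample is divided into independent \emph{batches}. For a batch $B$, let $\ip{Z}{Z'}_B$ be the average of $ZZ'$ over $B$, and let $\|\cdot\|_B$ be the corresponding norm. We say that $B$ is \emph{$\kappa$-accurate} on a subspace $L$ if
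\[
|\ip{Z}{Z'}_B-\ip{Z}{Z'}|\le\kappa\|Z\|\|Z'\|\qquad\text{for all }Z,Z'\in L .
\]
A batch of size $m\ge k+t$ is $O(\sqrt{(k+t)/m})$-accurate on a fixed $k$-dimensional subspace with probability at least $1-2e^{-t}$ \citep[Theorem 4.6.1]{Vershynin2018}. A \emph{$\kappa$-batch} is a batch of size $\lceil C\kappa^{-2}\log(n/\delta)\rceil$, with $C$ a large universal constant. We use five $\eta$-batches and $O(\log n)$ batches with $\kappa=c/\sqrt n$. By a union bound, the following two statements hold with probability at least $1-\delta/2$. We assume them from now on.
\begin{itemize}
\item[A1.] The first batch $B_0$, which is an $\eta$-batch, is $\frac12\eta\sqrt{|A|}$-accurate on $H_A$ for every $A\subseteq V$.
\item[A2.] Every later $\kappa$-batch is $\kappa$-accurate on each subspace for which we invoke its accuracy. These are $n^{O(1)}$ subspaces of dimension at most five, determined by $p$ and the earlier batches.
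\end{itemize}

Let $Y_v=X_v/\|X_v\|_{B_0}$ and $\hr(x,y)=\ip{Y_x}{Y_y}_{B_0}$. The algorithm works with the $Y_v$. By A1, the norms $\|\cdot\|$ and $\|\cdot\|_{B_0}$ agree on $H_V$ up to a factor $1.001$, we have $|\|Y_v\|^2-1|\le\eta$, and $|\hr-\rho|\le3\eta$. Correlations close to $\pm1$ are estimated more precisely. Indeed,
\[
\frac{1+|\rho(x,y)|}{1-|\rho(x,y)|}=\max_{t\in\mathbb R}\frac{\|X_x+tX_y\|^2}{\|X_x-tX_y\|^2},
\]
and the same identity holds for $\hr$ and $\|\cdot\|_{B_0}$. Therefore
\begin{equation}\label{eq:fisher}
\big|\artanh|\hr(x,y)|-\artanh|\rho(x,y)|\big|\le\artanh\eta\qquad(x\ne y).
\end{equation}

The next three lemmas are standard. The second is close to the analysis in \citep{Bhattacharyya2022}, and the third uses an argument familiar from \citep{BarronCover1991}.

\begin{lemma}\label{lem:ls}
Let $Z=Z_0+M$, where $Z_0$ lies in a subspace $L$ and $M\perp L$. Let $B$ be $\kappa$-accurate on the span of $L$ and $M$, with $\kappa\le1/3$. If $Z_1\in L$ and $\|Z-Z_1\|_B\le\|Z-Z_0\|_B$, then $\|Z_1-Z_0\|\le3\kappa\|M\|$.
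\end{lemma}

\begin{proof}
Put $D=Z_1-Z_0$. The hypothesis says that $\|M-D\|_B\le\|M\|_B$. Hence $(1-\kappa)\|D\|^2\le\|D\|_B^2\le2\ip{M}{D}_B\le2\kappa\|M\|\|D\|$.
\end{proof}

Let $q$ be the centered Gaussian density with covariances $\ip{X_x}{X_y}_{B_0}$. For a DAG $D$ on a set $A\subseteq V$, let $q_D$ be the product over $v\in A$ of the conditional densities under $q$ of $X_v$ given its parents in $D$. Define $p_D$ in the same way from $p$. Recall that $p_D$ minimizes $\KL(p_A\|\cdot)$ among the densities that factorize according to $D$.

\begin{lemma}\label{lem:fit}
If $D$ has $k$ nodes and edges in total, then $\KL(p_A\|q_D)\le\KL(p_A\|p_D)+O(k\eta^2)$.
\end{lemma}

\begin{proof}
The difference between the two divergences is the sum over $v$ of the expected divergence between the conditionals of $X_v$ under $p$ and $q$. Let $F$ be the parent set of $v$, and let $\kappa=\frac12\eta\sqrt{|F|+1}$. Let $s^2$ and $\hat s^2$ be the two conditional variances, and let $\Delta$ be the difference of the conditional means. By A1 and Lemma \ref{lem:ls}, $|\hat s^2/s^2-1|\le\kappa$ and $\|\Delta\|\le3\kappa s$. The term of $v$ is $\frac12[\log(\hat s^2/s^2)+(s^2+\|\Delta\|^2)/\hat s^2-1]=O(\kappa^2)$.
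\end{proof}

For two densities let $\Bh(f,g)=-\log\int\sqrt{fg}$ and $D_2(f\|g)=\log\int f^2/g$.

\begin{lemma}\label{lem:likelihood}
Let $f$ and $g$ be centered regular Gaussian densities, and let $\lambda_i$ be the eigenvalues of $\Sigma_g^{-1}\Sigma_f$. If one of $\KL(f\|g)$, $\Bh(f,g)$, $D_2(f\|g)$ and $\sum_i(\lambda_i-1)^2$ is below a small universal constant, then all four agree up to universal factors. Moreover, let $\Delta$ be the average of $\log(f/g)$ over $m$ independent samples from $f$. Then each of the inequalities
\[
\Delta\le D_2(f\|g)+t/m,\qquad \Delta\ge2\,\Bh(f,g)-2t/m
\]
fails with probability at most $e^{-t}$.
\end{lemma}

\begin{proof}
The three divergences are the sums over $i$ of $\frac12(\lambda_i-1-\log\lambda_i)$, $\frac12\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}$ and $-\frac12\log(\lambda_i(2-\lambda_i))$, the last being infinite for $\lambda_i\ge2$. Each summand vanishes at $1$, has a positive second derivative there, and increases away from $1$. This proves the first claim. The second is Markov's inequality for $e^{m\Delta}$ and $e^{-m\Delta/2}$, whose means are $e^{mD_2}$ and $e^{-m\Bh}$.
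\end{proof}

\section{Gaussian Polytrees}\label{sec:polytrees}

From now on, $p$ factorizes according to a polytree $G$. Adding edges preserves this property, so we assume that the skeleton of $G$ is a tree. Paths and connected sets refer to this tree, and every node counts as its own descendant. A \emph{collider} on a path is an interior node into which both adjacent edges of the path point. Let $K$ be connected, and let $e$ be an edge with exactly one end in $K$. The \emph{branch} of $e$ is the component of the skeleton minus $K$ that contains the other end of $e$. We write $H_e$ for the span of the variables in the branch.

\begin{lemma}\label{lem:path}
\begin{itemize}
\item[(a)] If the path from $x$ to $y$ has a collider, then $\rho(x,y)=0$. Otherwise $\rho(x,y)$ is the product of the correlations of the edges on the path.
\item[(b)] Let $A\ni u$ and $A'\ni v$ be the two sides of an edge $u\to v$. The projection of any $Z\in H_{A'}$ on $H_A$ is $\ip{Z}{X_u}X_u$.
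\item[(c)] The spaces $H_e$ of the edges that point into a connected set $K$ are mutually orthogonal.
\item[(d)] $X_v=\sum_{u\to v}\rho(u,v)X_u+N_v$, where $N_v$ is orthogonal to all the non-descendants of $v$. Its variance is $\sigma_v^2=1-\sum_{u\to v}\rho(u,v)^2>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the global Markov property \citep{Lauritzen1996}. The tail $u$ d-separates $A\setminus\{u\}$ from $A'$, which gives (b). A collider d-separates the ends of the path given the empty set. If there is no collider, every interior node $z$ d-separates them, so $\rho(x,y)=\rho(x,z)\rho(z,y)$. This gives (a), which is the path rule of \citet{Wright1921}. A path between two incoming branches has a collider in $K$, which gives (c). Finally, (d) follows from (c) with $K=\{v\}$ and the local Markov property.
\end{proof}

The following examples show why it is not enough to threshold correlations and test triples of nodes.

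\begin{example}\label{exa:hidden}
Let $X_3=X_1+tX_2+t^2N$, with $X_1,X_2,N$ independent standard Gaussians and $t>0$ small. The edge $2\to3$ has correlation less than $t$, but deleting it costs $\frac12\log(1+t^{-2})$ in KL divergence. Moreover, the polytree $3\to1\leftarrow2$ only asserts that $X_2$ and $X_3$ are independent, so it fits within $O(t^2)$. Thus the skeleton cannot be identified with $o(t^{-2})$ samples.
\end{example}

\begin{example}\label{exa:star}
Let $v$ have $d$ parents and $d$ children, each with correlation $(2d)^{-1/2}$ with $v$. Two neighbors of $v$ have correlation $0$ if both are parents, and $1/(2d)$ otherwise. Testing one pair therefore takes order $d^2$ samples. However, treating all the neighbors as children costs a divergence that tends to $\frac12\log2-\frac14>0$.
\end{example}

\section{Reading Adjacencies}\label{sec:adj}

In this section, we show that the sample correlations determine a coarse version of the skeleton without error.

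\begin{definition}\label{def:merge}
Start with singleton \emph{clusters}. Examine the pairs $\{x,y\}$ with $|\hr(x,y)|\ge\theta$ in decreasing order of $|\hr(x,y)|$. When $x$ and $y$ are in different clusters, unite these clusters and call this step a \emph{merge}. The merge is \emph{strong} if $|\hr(x,y)|\ge0.99$. Otherwise the pair $\{x,y\}$ is called a \emph{link}. The clusters obtained after all the strong merges are the \emph{blocks}, and the final clusters are the \emph{regions}.
\end{definition}

Nodes in different blocks satisfy $|\hr|<0.99$ and $|\rho|\le0.991$. Nodes in different regions satisfy $|\rho|\le2\theta$.

\begin{lemma}\label{lem:clusters}
Every cluster is connected. Hence every merge corresponds to the unique edge of $G$ between its two clusters. This is a bijection between the merges and the edges inside regions, and it maps the strong merges onto the edges inside blocks. The latter edges have $|\rho|\ge0.98$. Every block has exactly one node, its \emph{root}, with no parent in the block, and its other nodes have exactly one parent in the block.
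\end{lemma}

\begin{proof}
Suppose that $\{x,y\}$ causes a merge, and let $z$ be an interior node of the path from $x$ to $y$. Put $t=|\rho(x,y)|^{1/2}$, so that $t\ge997\eta$. By Lemma \ref{lem:path}(a), one of $|\rho(x,z)|$ and $|\rho(z,y)|$ is at least $t$, say the first. We have
\[
\artanh t-\artanh t^2=\tfrac12\log\Big(1+\frac{2t}{1+t^2}\Big)\ge\frac t3>2\artanh\eta .
\]
By \eqref{eq:fisher}, $|\hr(x,z)|>|\hr(x,y)|$, so $z$ is already in the cluster of $x$. Thus the whole path lies in the two clusters, and connectedness follows by induction. The bijection follows because a connected set of $k$ nodes spans $k-1$ edges.

The edge of a merge lies on the path from $x$ to $y$, so its absolute correlation is at least $|\rho(x,y)|$. For a strong merge this is at least $0.98$. By Lemma \ref{lem:path}(d), no node has two such incoming edges. Counting the edges of a block gives the last claim.
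\end{proof}

The ends of a link need not be the ends of its edge, but they are close to them. Let $L(z|x)=\hr(x,z)Y_x$ denote the least squares fit of $Y_z$ on $Y_x$ in $B_0$.

\begin{lemma}\label{lem:links}
Let the link $\{x,z\}$ correspond to the edge $\{x^*,z^*\}$, with $x^*$ on the side of $x$. Then $x^*$ is in the block of $x$, $|\rho(x,x^*)|\ge0.9999$, $|\rho(x^*,z)|\ge997\eta$, and
\[
\|L(z|x)-\ip{Y_z}{X_{x^*}}X_{x^*}\|\le4\eta,\qquad
|\rho(x^*,z^*)|\sqrt{1-\rho(x,x^*)^2}\le4\eta .
\]
The same statements hold with the two sides exchanged.
\end{lemma}

\begin{proof}
Since $|\rho(x,z)|\ge997\eta$, the path from $x$ to $z$ has no collider. It passes through $x^*$. Hence $|\rho(x^*,z)|\ge997\eta$, and $Y_z-\ip{Y_z}{X_{x^*}}X_{x^*}$ is orthogonal to $X_x$ and $X_{x^*}$. The link maximizes $|\hr|$ between the two merged clusters, so $Y_x$ fits $Y_z$ in $B_0$ at least as well as $Y_{x^*}$ does. Lemma \ref{lem:ls} bounds the displayed norm by $3\eta\|Y_z\|$. As $L(z|x)$ is a multiple of $X_x$, it follows that
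\[
|\rho(x^*,z)|\sqrt{1-\rho(x,x^*)^2}\le3\eta .
\]
Thus $|\rho(x,x^*)|\ge0.9999$, and $x^*$ is in the block of $x$. By symmetry, $|\rho(z,z^*)|\ge0.9999$. Since $\rho(x^*,z)=\rho(x^*,z^*)\rho(z^*,z)$, the remaining inequality follows.
\end{proof}

We say that a link \emph{enters} or \emph{leaves} a block according to the direction of its edge in $G$.

\section{Reading Directions}\label{sec:dir}

In this section, we give tests that never orient a link wrongly, and we bound the total weight of the links that they miss. Fix a block $K$ with root $r$. Let $d=d_K$ be the number of edges of $G$ with exactly one end in $K$. A link $e$ at $K$ has ends $x_e\in K$ and $z_e\notin K$. Put $D_e=Y_{z_e}-L(z_e|x_e)$.

\begin{definition}\label{def:tests}
Links are \emph{marked at $K$} in three steps.
\begin{enumerate}
\item Mark $e$ if $|\ip{D_e}{Y_x}_{B_0}|>20\eta$ for some $x\in K$. Let $E$ be the set of links at $K$ that are not marked in this step.
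\end{enumerate}
To \emph{test} $e\in E$ with a vector $\omega\in\mathbb R^{E\setminus\{e\}}$ on a batch $B$ means to mark $e$ if
\[
\Big|\Big\langle D_e,\sum_{e'}\omega_{e'}D_{e'}\Big\rangle_B\Big|>4\eta|\omega| ,
\]
where $|\omega|$ is the Euclidean norm.
\begin{enumerate}
\setcounter{enumi}{1}
\item On a new $\eta$-batch, test every $e\in E$ with $\omega_{e'}=\operatorname{sign}\hr(z_{e'},x_e)$. Let $P'$ be the set of links marked in this step.
\item On another new $\eta$-batch, test every $e\in E\setminus P'$ with each coordinate vector. Test it also with the vector that equals $\hr(z_{e'},x_e)$ for $e'\in P'$ and zero elsewhere.
\end{enumerate}
A link that is marked at neither of its blocks is \emph{free}.
\end{definition}

Let $U=U_K$ be the set of free links that enter $K$. For a set $S$ of links at $K$, put $W(S)=\sum_{e\in S}\rho(z_e,r)^2$. Finally, put $a=1-\sigma_r^2$.

\begin{theorem}\label{thm:directions}
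Every link marked at $K$ enters $K$, and the edges of the links in $U$ point into $r$. If $U\ne\emptyset$, then $a\le0.99$. Moreover, there is a set $U_0\subseteq U$ with $|U_0|\le1$ such that $w=W(U\setminus U_0)$ satisfies
\[
w\le8\eta\sqrt d,\qquad aw=O(d\eta^2).
\]
\end{theorem}

\begin{proof}
Let $x_e^*\in K$ be the end of the edge of $e$. Put $b_e=\rho(z_e,x_e^*)$ and $M_e=Y_{z_e}-\ip{Y_{z_e}}{X_{x_e^*}}X_{x_e^*}$. By Lemma \ref{lem:links}, $|b_e|\ge997\eta$ and $D_e=M_e+\zeta_e$, where $\zeta_e\in H_K$ and $\|\zeta_e\|\le4\eta$. There are three cases.
\begin{itemize}
\item If $e$ leaves $K$, then $M_e$ is orthogonal to all the variables outside the branch of $e$, by Lemma \ref{lem:path}(b).
\item If $e$ enters $K$ at $r$, then $M_e\perp H_K$. This follows from Lemma \ref{lem:path}(a), because all the nodes of $K$ are descendants of $r$.
\item If $e$ enters $K$ at a node $v$ that has a parent $y\in K$, then $X_{z_e}\perp X_y$. Hence $|\ip{M_e}{Y_y}|\ge0.97|b_e|$.
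\end{itemize}
So step 1 marks exactly the links of the third kind. Let $P\subseteq E$ be the set of links of the second kind.

The variables $X_{z_e}$ with $e\in P$ are orthonormal, so $W(P)\le1$. For distinct $e,e'\in E$, the product $\ip{M_e}{M_{e'}}$ equals $-\|Y_{z_e}\|\|Y_{z_{e'}}\|b_eb_{e'}$ if both links are in $P$, and it is zero otherwise. Thus the Gram matrix of $(M_e)_{e\in E}$ is a diagonal matrix with entries at most $1+\eta$ minus a positive semidefinite matrix. It follows that $\|\sum\omega_{e'}D_{e'}\|\le1.1|\omega|$. Also, $|\ip{\zeta_e}{\sum\omega_{e'}\zeta_{e'}}|\le16\eta^2\sqrt n|\omega|\le\eta|\omega|$. Together with A2, this shows that in every test
\[
\Big|\Big\langle D_e,\sum_{e'}\omega_{e'}D_{e'}\Big\rangle_B+\mathbf 1[e\in P]\,b_e\sum_{e'\in P\setminus\{e\}}\omega_{e'}b_{e'}\Big|\le4\eta|\omega| .
\]
Therefore steps 2 and 3 mark only links in $P$. This proves the first two claims, and it shows that $U$ is the set of unmarked links in $P$. A link $e\in P$ that survives a test satisfies
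\begin{equation}\label{eq:survive}
\Big|b_e\sum_{e'\in P\setminus\{e\}}\omega_{e'}b_{e'}\Big|\le8\eta|\omega| .
\end{equation}

The rest is trivial if $U=\emptyset$, so assume otherwise. For $e,e'\in P$, we have $\rho(z_{e'},x_e)=b_{e'}\rho(r,x_e)$. Hence $\hr(z_{e'},x_e)$ is within one percent of $\pm b_{e'}$, with a sign that depends only on $e$. Let $e_0$ maximize $|b_e|$ over $P\setminus P'$, and put $U_0=U\cap\{e_0\}$. Applying \eqref{eq:survive} to $e_0$ in step 2 gives
\[
w\le W\big(P\setminus(P'\cup\{e_0\})\big)\le|b_{e_0}|\sum_{e'\in P\setminus\{e_0\}}|b_{e'}|\le8\eta\sqrt d .
\]
Applying it in step 3 gives $b_e^2W(P')\le70\eta^2$ for $e\in U$, and $b_e^2b_{e_0}^2\le64\eta^2$ for $e\in U\setminus U_0$.

Every edge into $r$ corresponds to a link in $P$ or comes from another region. By Lemma \ref{lem:links},
\[
a\le1.001\big(W(P')+b_{e_0}^2+8\eta\sqrt d\big)+4\theta^2d .
\]
Multiplying by $w$ and using the preceding bounds gives $aw=O(d\eta^2)$. Finally, $W(P')\le70/997^2$ because $U\neq\emptyset$, and $b_{e_0}^2\le0.991^2$. Hence $a\le0.99$.
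\end{proof}

\section{Reading Parent Sets}\label{sec:parents}

In this section, we recover the edges that matter despite having small correlations, as in Example \ref{exa:hidden}. We also locate the tails of the edges to a precision proportional to the noise at their heads.

We keep the block $K$ fixed. Let $I$ be the set of edges of $G$ that enter $K$ and do not correspond to free links. Let $u_e$ be the tail of $e\in I$, and call the block of $u_e$ the \emph{tail block} of $e$. A block is \emph{allowed} if it lies outside the region of $K$ or at the far end of a link marked at $K$. Its nodes are then called allowed too. The algorithm knows the allowed blocks, and every tail block is allowed. An allowed node is \emph{stray} if it is not in the branch of any $e\in I$. Put $H^*=H_K+\sum_{e\in I}H_e$.

\begin{lemma}\label{lem:stray}
If $x$ is stray, then the projection of $X_x$ on $H^*$ has norm at most $2\theta$.
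\end{lemma}

\begin{proof}
By Theorem \ref{thm:directions}, $x$ is outside the region of $K$. It lies in the branch of an edge that leaves $K$ or corresponds to a link in $U$. In both cases the tail $u$ of this edge is in the region of $K$, so $|\rho(x,u)|\le2\theta$. The variables spanning $H^*$ are on the side of the edge that does not contain $x$. By Lemma \ref{lem:path}(b), $\ip{X_x}{Z}=\rho(x,u)\ip{X_u}{Z}$ for all $Z\in H^*$.
\end{proof}

By Lemma \ref{lem:path}(b,c), every $Z\in H_K$ decomposes as
\[
Z=\sum_{e\in I}\gamma_eX_{u_e}+N,\qquad \gamma_e=\gamma_e(Z)=\ip{Z}{X_{u_e}},
\]
where $N\in H^*$ is orthogonal to $H_e$ for all $e\in I$. Put $\sigma(Z)=\|N\|$. For a vector $\beta$ indexed by the allowed nodes, put
\[
\Psi(Z,\beta)=\sum_x|\beta_x|+6\sqrt n\,\Big\|Z-\sum_x\beta_xY_x\Big\|_{B_0}.
\]
Let $\mu$ be half the square root of the least eigenvalue of the matrix $(\hr(x,y))_{x,y\in V}$.

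\begin{definition}\label{def:runs}
There is a \emph{run} $(v)$ for every $v\in K$, with target $Z=Y_v$. There is also a run $(y,v)$ for all distinct $y,v\in K$ with $|\hr(y,v)|\ge0.97$. Its target is $Z=Y_v-tY_y$, where $|t-\hr(y,v)|\le0.01$. Each run starts by minimizing the convex function $\Psi$, to additive accuracy $\mu\sqrt n$, over $\beta$ and, if present, $t$. The target is fixed from then on. The \emph{true run} of $v\in K$ is $(r)$ if $v=r$, and it is $(y,v)$ if $y$ is the parent of $v$ in $K$.
\end{definition}

True runs exist by Lemma \ref{lem:clusters}, although the algorithm does not know which runs they are. Every possible target has $\sigma(Z)\ge\mu$, because $N$ is a combination of the $Y_x$ in which $Y_v$ has coefficient one.

A \emph{clean fit} of $Z$ assigns to every allowed block $k$ a multiple $f_k$ of a single variable of $k$, in such a way that $f_k=0$ unless $k$ is a tail block. If $k$ is the tail block of $e$, put $E_e=\gamma_eX_{u_e}-f_k\in H_e$. The \emph{residual} of the fit is
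\begin{equation}\label{eq:residual}
Z-\sum_kf_k=N+\sum_{e\in I}E_e ,
\end{equation}
and the terms on the right are mutually orthogonal. The next lemma removes the condition number from the problem.

\begin{lemma}\label{lem:lasso}
In every run, one can compute from $\beta$ a clean fit whose residual has norm $O(n\,\sigma(Z))$. In the true run of $v$, we have $\sigma(Z)=O(\sigma_v)$, and $\gamma_e(Z)=\|Y_v\|\rho(u_e,v)$ for every $e\in I$ that points into $v$.
\end{lemma}

\begin{proof}
Take any $Z\in H_K$ and any $\beta$. Put $\sigma=\sigma(Z)$ and $R=Z-\sum\beta_xY_x$. Let $j$ be the sum of $|\beta_x|$ over the nodes outside the tail blocks. For $e\in I$, let $\Delta_e$ be $\gamma_eX_{u_e}$ minus the sum of $\beta_xY_x$ over the branch of $e$. The vector $N+\sum\Delta_e$ lies in $H^*$ and differs from $R$ only by stray terms. Projecting on $H^*$ and using Lemma \ref{lem:stray},
\begin{equation}\label{eq:pythagoras}
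\Big(\sigma^2+\sum_e\|\Delta_e\|^2\Big)^{1/2}\le\|R\|+3\theta j .
\end{equation}
Taking the $B_0$-inner product of $\Delta_e$ with $Y_{u_e}$ gives
\[
|\gamma_e|\,\|X_{u_e}\|_{B_0}\le\sum_{x\text{ in the branch of }e}|\beta_x|\,|\hr(x,u_e)|+2\|\Delta_e\| .
\]
Every node lies in at most one branch, and $|\hr(x,u_e)|<0.99$ outside the tail block of $e$. Put $\Gamma(Z)=\sum_e|\gamma_e|\|X_{u_e}\|_{B_0}$. Summing over $e$ and using \eqref{eq:pythagoras},
\[
\Gamma(Z)\le\sum_x|\beta_x|-\frac j{100}+2\sqrt n\,(\|R\|+3\theta j).
\]
Since $6\theta\sqrt n\le1/200$, this yields
\begin{equation}\label{eq:lower}
\Psi(Z,\beta)\ge\Gamma(Z)+j/200+\sqrt n\,\|R\| .
\end{equation}
On the other hand, the coefficients for which $R=N$ give $\Psi\le\Gamma(Z)+12\sqrt n\,\sigma$.

Now let $(Z,\beta)$ be the result of the minimization. Then $j/200+\sqrt n\|R\|\le13\sqrt n\,\sigma$. With \eqref{eq:pythagoras}, we obtain
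\[
j\le2600\sqrt n\,\sigma,\qquad \sigma/2\le\|R\|\le13\sigma,\qquad \|\Delta_e\|\le14\sigma .
\]
Put $T_k=\sum_{x\in k}\beta_xY_x$. If $k$ is the tail block of $e$, then $\|T_k-\gamma_eX_{u_e}\|\le\|\Delta_e\|+2j\le6000\sqrt n\,\sigma$. For every other block, $\|T_k\|\le6000\sqrt n\,\sigma$. Set $f_k=0$ if $\|T_k\|_{B_0}\le48000\sqrt n\|R\|_{B_0}$. Otherwise let $f_k$ be the multiple of a single variable of $k$ that is nearest to $T_k$ in $\|\cdot\|_{B_0}$. This fit is clean, and $\|E_e\|=O(\sqrt n\,\sigma)$ for all $e$. The first claim follows from \eqref{eq:residual}.

In the run $(r)$, the formula for $\gamma_e$ is immediate. If $U=\emptyset$, then $\sigma(Z)=\|Y_r\|\sigma_r$. Otherwise $\sigma(Z)\le\|Y_r\|$ and $\sigma_r\ge0.1$, by Theorem \ref{thm:directions}.

Finally, consider a true run $(y,v)$. The target $Z^*=\|Y_v\|(X_v-\rho(y,v)X_y)$ is feasible. All the edges into $v$ other than $y\to v$ are in $I$. By Lemma \ref{lem:path}(d), $\sigma(Z^*)=\|Y_v\|\sigma_v$, and $\gamma_e(Z^*)=0$ unless $e$ points into $v$. If $e$ points into $v$, then $X_{u_e}\perp X_y$, so $\gamma_e(Z)=\|Y_v\|\rho(u_e,v)$ for every $t$. Therefore $\Gamma(Z)\ge\Gamma(Z^*)$. Comparing \eqref{eq:lower} with the value attainable at $Z^*$ gives $j/200+\sqrt n\|R\|\le13\sqrt n\,\sigma(Z^*)$. By \eqref{eq:pythagoras}, $\sigma(Z)\le14\sigma(Z^*)$.
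\end{proof}

We now improve the fit while keeping it clean.

\begin{definition}\label{def:round}
A \emph{round} takes a clean fit with residual $R$ and a new $\kappa$-batch $B$, where $\eta\le\kappa\le c/\sqrt n$. For every allowed block $k$, let $g_k$ minimize $\|R+f_k-g\|_B$ over the multiples $g$ of single variables of $k$. Let $x_k$ be the node used, and put $R_k=R+f_k-g_k$. The new value of $f_k$ is $g_k$ if $f_k\ne0$, or if
\[
|\ip{R'}{Y_{x_k}}_B|>10^4\kappa\|R\|_B\qquad\text{for all }R'\in\{R\}\cup\{R_l:l\ne k\}.
\]
Otherwise $f_k$ remains zero.
\end{definition}

\begin{lemma}\label{lem:round}
Let $s=\|R\|$. After a round, the fit is clean and $\|E_e\|\le10^6\kappa s$ for all $e\in I$.
\end{lemma}

\begin{proof}
We use A2 on the subspaces spanned by $R$ and at most four variables. Since $\|R_l\|_B\le\|R\|_B$, every inner product in Definition \ref{def:round} is within $2\kappa s$ of its population value.

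If $k$ is the tail block of $e$, then $R+f_k=\gamma_eX_{u_e}+(R-E_e)$. The last term is orthogonal to $H_e$ and has norm at most $s$. By Lemma \ref{lem:ls},
\begin{equation}\label{eq:tail}
\|g_k-\gamma_eX_{u_e}\|\le3\kappa s .
\end{equation}
If $l$ is not a tail block, then $f_l=0$, and the same lemma gives
\begin{equation}\label{eq:nontail}
\|g_l-\ip{R}{X_{x_l}}X_{x_l}\|\le3\kappa s .
\end{equation}

Suppose that $k$ is not a tail block. If $x_k$ is stray, then $|\ip{R}{X_{x_k}}|\le2\theta s\le2000\kappa s$, because $R\in H^*$. Otherwise $x_k$ is in the branch of some $e\in I$, with tail block $l\ne k$. Then $|\ip{R_l}{X_{x_k}}|\le3\kappa s$, by \eqref{eq:residual} and \eqref{eq:tail}. In both cases $f_k$ remains zero. So the new fit is clean.

By \eqref{eq:tail}, it remains to show that the tail block $k$ of $e$ passes the test when $f_k=0$ and $|\gamma_e|>10^6\kappa s$. Write $u=u_e$. For every $R'$ in the test, the projection of $R'$ on $H_e$ is within $2003\kappa s$ of a vector
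\[
Q=\gamma_e(X_u-\varrho X_x),\qquad\text{where }\varrho\in\{0,\rho(u,x)\}\text{ and }|\varrho|\le0.991 .
\]
Indeed, if $R'=R$, or if $R'=R_l$ with $l$ in the branch of another edge of $I$, then the projection is $\gamma_eX_u$. If $x_l$ is stray, then $\|g_l\|\le2003\kappa s$ by \eqref{eq:nontail}. If $l\ne k$ is in the branch of $e$, then \eqref{eq:nontail} gives the claim with $x=x_l$ and $\varrho=\rho(u,x_l)$.

We have $\|Q\|\le|\gamma_e|$ and $|\ip{Q}{X_u}|=(1-\varrho^2)|\gamma_e|\ge0.017|\gamma_e|$. By \eqref{eq:tail}, the vector $X_{x_k}\in H_e$ is within $6\kappa s/|\gamma_e|$ of $\pm X_u$. Hence
\[
|\ip{R'}{X_{x_k}}|\ge0.017|\gamma_e|-2009\kappa s>14000\kappa s ,
\]
and $k$ passes the test.
\end{proof}

By \eqref{eq:residual} and Lemma \ref{lem:round}, a round replaces $s^2$ by at most $\sigma(Z)^2+s^2/4$. Each run starts from the fit of Lemma \ref{lem:lasso} and performs $\log_2n+O(1)$ rounds with $\kappa=c/\sqrt n$. After these, $\sigma(Z)\le s\le2\sigma(Z)$. It then performs one round with $\kappa=\eta$. All the runs of all the blocks share the same batches. Let $\hat s$ be the value of $\|R\|_B$ in the last round. The run \emph{reports} every block $k$ whose final term satisfies $\|f_k\|_{B_0}>10^8\eta\hat s$. It reports with it the node of $f_k$ and the \emph{size} $\|f_k\|_{B_0}$. Lemma \ref{lem:round} gives the following.

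\begin{corollary}\label{cor:report}
Every run reports only tail blocks. If the tail block of $e$ is reported with node $x$, then its size is between $0.9|\gamma_e|$ and $1.1|\gamma_e|$, and $\gamma_eX_{u_e}$ is within $O(\eta\sigma(Z))$ of a multiple of $X_x$. If it is not reported, then $|\gamma_e|=O(\eta\sigma(Z))$.
\end{corollary}

Several runs may report the same block, but a polytree can join that block to $K$ only once. We therefore decide in advance where it may be used. The \emph{slot} of a run $(y,v)$ is the strong merge that first puts $y$ and $v$ in the same cluster. The runs $(v)$ share one further slot, the \emph{root slot}.

\begin{definition}\label{def:slots}
Let $k$ be reported by some run of $K$, and let $h$ be its largest reported size. A run $(y,v)$ \emph{claims} $k$ if it reports $k$ with size at least $h/2$. Assign $k$ to the earliest slot of a run that claims it, or to the root slot if no run claims it. Let $F(v)$ be the set of nodes reported by the run $(v)$ whose blocks are assigned to the root slot. Let $F(y,v)$ consist of $y$ and the nodes reported by the run $(y,v)$ whose blocks are assigned to the slot of this run.
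\end{definition}

\begin{lemma}\label{lem:slots}
Let $e\in I$ point into $v$. If the true run of $v$ reports the tail block of $e$, then this block is assigned to the slot of that run.
\end{lemma}

\begin{proof}
Put $b=\rho(u_e,v)$. For $x\in K$, we have $\rho(u_e,x)=b\rho(v,x)$ if $x$ is a descendant of $v$, and $\rho(u_e,x)=0$ otherwise. Consider a run with two nodes. Its target satisfies $\|Z\|_{B_0}^2\le1-0.97^2+0.01^2$, so $\|Z\|\le1/4$. If both nodes are descendants of $v$, then $|\gamma_e|=|b\ip{X_v}{Z}|\le|b|/4$. If neither is, then $\gamma_e=0$. In all the other runs, including those with one node, $|\gamma_e|\le1.02|b|$. The true run reports a size of at least $0.89|b|$, by Lemma \ref{lem:lasso} and Corollary \ref{cor:report}. Hence $0.89|b|\le h\le1.13|b|$.

It follows that a run can claim the block only if exactly one of its two nodes is a descendant of $v$. If $v=r$, there is no such run. Otherwise the true run $(y,v)$ claims the block, and the path between the nodes of any claiming run contains the edge $y\to v$. Since clusters are connected, no claiming run has an earlier slot than $(y,v)$.
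\end{proof}

For a set $S$ of links at $K$, write $z_S=\{z_e:e\in S\}$.

\begin{definition}\label{def:admissible}
An \emph{admissible graph} is obtained as follows. Direct every free link. In every block $K$, choose one run from each slot, so that every node of $K$ is the last node of exactly one chosen run. If $(y,v)$ is chosen, give $v$ the parents $F(y,v)$. If $(v)$ is chosen, give $v$ the parents $F(v)\cup z_S$, where $S$ is the set of free links directed into $K$. The graph obtained from the true directions and the true runs is denoted $G^\circ$.
\end{definition}

The graph $G^\circ$ is admissible by the bijection in Lemma \ref{lem:clusters}.

\begin{theorem}\label{thm:reference}
Every admissible graph is a polytree, and $\KL(p\|q_{G^\circ})=O(n\eta^2)$.
\end{theorem}

\begin{proof}
Inside a block, an admissible graph has one edge for each strong merge, and this edge joins the two merged clusters. So these edges form a tree. An edge between two blocks comes from a free link or from a reported tail block. In both cases it corresponds to an edge of $G$ between the same two blocks. No edge of $G$ is used twice, because every tail block is assigned to one slot and the sets $I$ contain no edges of free links. Contracting the blocks of $G$ gives a tree. Hence the admissible graph is a polytree.

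Now fix $v$ and consider the terms $\rho(u,v)X_u$ in Lemma \ref{lem:path}(d). We claim that each of them is within $O(\eta\sigma_v)$ either of zero or of a multiple of a parent of $v$ in $G^\circ$ that lies in the branch of $u\to v$. If $u$ is in the block of $v$, then $u$ is itself a parent in $G^\circ$. If the edge is in $I$, the claim follows from Lemma \ref{lem:lasso}, Corollary \ref{cor:report} and Lemma \ref{lem:slots}. If the edge corresponds to a free link, it follows from Lemma \ref{lem:links}, because then $\sigma_v\ge0.1$.

The errors in these approximations are mutually orthogonal and orthogonal to $N_v$. So the variance $s_v^2$ of $X_v$ given its parents in $G^\circ$ is at most $\sigma_v^2(1+O(i_v\eta^2))$, where $i_v$ is the in-degree of $v$ in $G$. Therefore
\[
\KL(p\|p_{G^\circ})=\tfrac12\sum_v\log(s_v^2/\sigma_v^2)=O(n\eta^2).
\]
Lemma \ref{lem:fit} completes the proof.
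\end{proof}

\section{Learning the Polytree}\label{sec:learn}

In this section, we find an admissible graph that is nearly as good as $G^\circ$, and we deduce the main theorem. We draw one last $\eta$-batch. Let $\ell(v,F)$ be the average over this batch of $-\log q(X_v\mid X_F)$. The \emph{loss} of a DAG is the sum of these terms over its nodes and their parent sets. The free links form a forest on the blocks, which suggests dynamic programming. The difficulty is that a block can have exponentially many sets of incoming links. We overcome it by showing that the loss is almost additive near the true set.

\begin{definition}\label{def:compatible}
A free link $e$ at $K$ is \emph{compatible} with $v\in K$ if $\|L(z_e|x_e)-L(z_e|v)\|_{B_0}\le10\eta$. Its \emph{weight} and its \emph{price} at $v$ are
\[
\hat w_e=\hr(z_e,v)^2,\qquad \pi_e=\ell(z_e,\emptyset)-\ell(z_e,\{v\}).
\]
Weights and prices extend additively to sets of links.
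\end{definition}

Let $r$, $U$, $U_0$, $w$, $a$ and $d$ be as in Theorem \ref{thm:directions}. Every $e\in U$ is compatible with $r$, because both fits are within $4\eta$ of $\ip{Y_{z_e}}{X_r}X_r$. Now let $e$ leave $K$ and be compatible with $r$. By Lemmas \ref{lem:path}(b) and \ref{lem:links},
\begin{equation}\label{eq:outgoing}
X_{z_e}=\rho(z_e,r)X_r+\xi_e+M'_e,\qquad \xi_e\in H_K,\quad \xi_e\perp X_r,\quad \|\xi_e\|\le16\eta,
\end{equation}
where $M'_e$ is orthogonal to all the variables outside the branch of $e$. Hence every link compatible with $r$ has $|\rho(z_e,r)|\ge990\eta$, and its weight at $r$ is within one percent of $\rho(z_e,r)^2$.

Call a set $S$ of free links at $K$ \emph{close} if the symmetric difference $S\triangle U$ consists of links compatible with $r$ and satisfies $W(S\triangle U)\le4w$. This notion does not depend on the last batch. With prices taken at $r$, put
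\[
\phi(S)=\ell(r,F(r)\cup z_S)+\pi(S).
\]

\begin{lemma}\label{lem:additive}
With probability at least $1-\delta/4$ over the last batch, $\phi(S)\le\phi(U)+O(d\eta^2)$ for every block and every close set $S$.
\end{lemma}

\begin{proof}
If $U=\emptyset$, then $w=0$ and $S=U$. So assume that $U\ne\emptyset$. Put $F=F(r)$, $J=F\cup z_{S\cup U}$ and $A=J\cup\{r\}$, and put $b_j=\rho(j,r)$ for $j\in J$. The nodes of $J$ lie in distinct branches at $K$, so $|J|\le d$. Those in $F\cup z_U$ lie in incoming branches. Hence their variables are orthonormal, and the sum of their $b_j^2$ is at most $a$. Therefore
\begin{equation}\label{eq:mass}
\sum_{j\in J}b_j^2\le a+4w\le0.995 .
\end{equation}

For $T\in\{S,U\}$, let $G_T$ be the star on $A$ in which $F\cup z_T$ are the parents of $r$ and the other nodes of $J$ are its children. The loss of $G_T$ is $\phi(T)$ plus a term that is the same for both choices of $T$. Let $\Sigma^T$ be the covariance matrix of the Gaussian that factorizes according to $G_T$ and has unit variances and edge correlations $b_j$. It exists by \eqref{eq:mass}. For distinct $i,j\in J$, its entry is $0$ if both nodes are parents, and $b_ib_j$ otherwise. In the Frobenius norm, Theorem \ref{thm:directions} gives
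\[
\|\Sigma^S-\Sigma^U\|_{\mathrm F}^2\le2\,W(S\triangle U)\sum_{j\in J}b_j^2\le8w(a+4w)=O(d\eta^2).
\]

Let $\Sigma_A$ be the covariance matrix of $p_A$. It can differ from $\Sigma^U$ only at pairs $\{z_e,j\}$ with $e\in S\setminus U$ and $j\in J\setminus\{z_e\}$. By \eqref{eq:outgoing}, the difference there is $\ip{\xi_e}{X_j}$. The sum of its squares over $j\in F\cup z_U$ is at most $\|\xi_e\|^2$, by Bessel's inequality. For $j=z_{e'}$ with $e'\in S\setminus U$, it equals $\ip{\xi_e}{\xi_{e'}}=O(\eta^2)$. Consequently,
\[
\|\Sigma_A-\Sigma^S\|_{\mathrm F}^2=O(d\eta^2+d^2\eta^4)=O(d\eta^2).
\]

The matrices $\Sigma_A$ and $\Sigma^S$ have the same row $r$. So the divergence between the two Gaussians equals the divergence between centered Gaussians with their conditional covariances given $X_r$. These conditional covariances differ by the same entries as $\Sigma_A$ and $\Sigma^S$. Under $\Sigma^S$, the conditional covariance is block diagonal. The block of the parents is the identity minus $(b_ib_j)$, and the block of each child is $1-b_j^2$. By \eqref{eq:mass}, its eigenvalues are at least $0.005$. Lemma \ref{lem:likelihood} now gives $\KL(p_A\|N(0,\Sigma^S))=O(d\eta^2)$, and Lemma \ref{lem:fit} gives $\KL(p_A\|q_{G_S})=O(d\eta^2)$.

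Apply the upper inequality of Lemma \ref{lem:likelihood} to $(p_A,q_{G_S})$ and the lower one to $(p_A,q_{G_U})$, with $t=d+\log(8n/\delta)$. Since $t/m=O(d\eta^2)$, their difference gives the claim for $S$. There are at most $2^d$ sets $S$ for each of at most $n$ blocks, so a union bound completes the proof.
\end{proof}

We can now describe the search. Root every tree in the forest of free links at an arbitrary block. Each block then has at most one \emph{upper} link and any number of \emph{lower} links. We process the blocks from the leaves upwards. For a block $K$ and each direction of its upper link $e^\uparrow$, we make the choices of Definition \ref{def:admissible} in $K$ and in all the blocks below it, and we record their total loss. For a lower link $e$ of $K$, let $\Lambda_e^{\mathrm{in}}$ and $\Lambda_e^{\mathrm{out}}$ be the values recorded below $e$ when $e$ is directed into and out of $K$. For every $v\in K$, do the following.
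\begin{enumerate}
\item Choose one run from each strong merge in $K$ so that their last nodes are $K\setminus\{v\}$ and their total loss $\alpha(v)$ is least. This is a bipartite assignment problem. Discard $v$ if it has no solution.
\item Let $\mathcal C$ be the set of lower links compatible with $v$. With weights and prices taken at $v$, define the \emph{gain} of $e\in\mathcal C$ as $g_e=\pi_e+\Lambda_e^{\mathrm{out}}-\Lambda_e^{\mathrm{in}}$.
\item Consider every $S_0\subseteq\mathcal C$ with $|S_0|\le1$ and every $\tau\in\{0\}\cup\{\hat w_e:e\in\mathcal C\}$. List the links of $\mathcal C\setminus S_0$ with $g_e>0$ and $0<\hat w_e\le\tau$ in decreasing order of $g_e/\hat w_e$. For every prefix $S_1$ of this list, including the empty one, form $S=S_0\cup S_1$. Add $e^\uparrow$ to $S$ if it is directed into $K$. Evaluate
\begin{equation}\label{eq:value}
\alpha(v)+\ell(v,F(v)\cup z_S)+\sum_{\text{lower }e\in S}\Lambda_e^{\mathrm{in}}+\sum_{\text{lower }e\notin S}\Lambda_e^{\mathrm{out}} .
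\end{equation}
\end{enumerate}
Record the least value of \eqref{eq:value} over all the pairs $(v,S)$ considered, together with the corresponding choices. The root $r$ is never discarded, so this value is finite. The choices recorded at the top blocks define an admissible graph $\hat G$. The algorithm returns $\hat G$ and $q_{\hat G}$.

\begin{lemma}\label{lem:dp}
On the event of Lemma \ref{lem:additive}, the loss of $\hat G$ exceeds the loss of $G^\circ$ by at most $O(n\eta^2)$.
\end{lemma}

\begin{proof}
Consider a block $K$ with $v=r$ and with the true direction of its upper link, if it has one. Put $S_0=U_0\setminus\{e^\uparrow\}$ and $U_1=U\setminus(U_0\cup\{e^\uparrow\})$. Let $\tau$ be the largest weight in $U_1$, or zero if $U_1$ is empty. Let $S_1$ be the shortest prefix with $\hat w(S_1)\ge\hat w(U_1)$, or the whole list if there is no such prefix.

We have $\hat w(S_1)\le\hat w(U_1)+\tau\le2\hat w(U_1)$. Since $S\triangle U\subseteq S_1\cup U_1$ and $W(U_1)\le w$, the resulting set $S$ is close. All the links of $U_1$ with positive gain are in the list, and a prefix maximizes the total gain among the subsets of the list of no greater weight. Hence the total gain of $S_1$ is at least that of $U_1$. It follows that the value \eqref{eq:value} of $S$ exceeds that of $U$ by at most $\phi(S)-\phi(U)$, which is at most $O(d_K\eta^2)$.

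The value of $U$ uses the true directions of the lower links, and $\alpha(r)$ is at most the loss of the true runs. By induction from the leaves, the value recorded for the true direction of $e^\uparrow$ is at most the loss of $G^\circ$ on $K$ and the blocks below it, plus $O(\eta^2)$ times the sum of $d_{K'}$ over these blocks. The lemma follows because $\sum_Kd_K\le2n$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p$ be a centered regular Gaussian distribution on $n$ variables that factorizes according to a polytree. Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. The algorithm above uses
\[
O\Big(n\log\frac n\delta\,\Big(\frac1\epsilon+\log n\Big)\Big)
\]
samples from $p$ and runs in polynomial time. With probability at least $1-\delta$, the graph $\hat G$ is a polytree and $\KL(p\|q_{\hat G})\le\epsilon$.
\end{theorem}

\begin{proof}
The algorithm uses five $\eta$-batches: $B_0$, two in Section \ref{sec:dir}, one in Section \ref{sec:parents} and one in this section. It also uses $O(\log n)$ batches with $\kappa=c/\sqrt n$. This gives the number of samples.

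Condition on all the batches but the last. For a polytree $D$ on $V$, let $\Delta_D$ be the average of $\log(p/q_D)$ over the last batch. By Theorem \ref{thm:reference} and Lemma \ref{lem:likelihood}, $\Delta_{G^\circ}\le O(n\eta^2)$, except with probability $\delta/8$. There are at most $(2n)^n$ polytrees on $V$. By Lemma \ref{lem:likelihood} with $t=n\log(2n)+\log(8/\delta)$, all of them satisfy
\[
2\,\Bh(p,q_D)\le\Delta_D+O(n\eta^2),
\]
except with probability $\delta/8$. The graph $\hat G$ is a polytree by Theorem \ref{thm:reference}. By Lemma \ref{lem:dp}, $\Delta_{\hat G}\le\Delta_{G^\circ}+O(n\eta^2)$, except with probability $\delta/4$. Hence $\Bh(p,q_{\hat G})=O(c^2\epsilon)$. By Lemma \ref{lem:likelihood}, $\KL(p\|q_{\hat G})=O(c^2\epsilon)$, which is at most $\epsilon$ for small $c$. Including A1 and A2, the total probability of failure is at most $\delta$.

There are $O(n^2)$ runs. Each minimizes an $O(n)$-Lipschitz convex function of at most $n$ variables, which can be restricted to the set $\sum|\beta_x|\le12\sqrt n$. The ellipsoid method does this to the required accuracy in time polynomial in $n$ and $\log(1/\mu)$ \citep{Grotschel1988}. For data given with finite precision, $\log(1/\mu)$ is polynomial in the length of the input. The search solves $O(n)$ assignment problems and evaluates $O(n^3)$ sets for each node. All the other steps are least squares fits, sorting and comparisons, in polynomial number.
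\end{proof}

Pinsker's inequality gives the corresponding result in total variation.

\begin{corollary}
Gaussian polytrees can be properly learned within total variation distance $\epsilon$, in polynomial time, from $O(n\log(n/\delta)(1/\epsilon^2+\log n))$ samples.
\end{corollary}

\section{Discussion}\label{sec:discussion}

We have shown that Gaussian polytrees can be learned properly and efficiently from essentially as few samples as Gaussian trees. The skeleton is unknown, the in-degrees are arbitrary, and the number of samples does not depend on the parameters. The condition number enters only through the numerical precision of the computation. The algorithm does not try to recover $G$, which Example \ref{exa:hidden} shows to be impossible. It keeps the features of $G$ that can be read without error and uses the likelihood to choose the rest.

The result has three limitations. First, our bound matches the lower bound of Appendix A only when $\epsilon=O(1/\log n)$. We do not know whether the term $n\log n\log(n/\delta)$, which comes from the rounds of Section \ref{sec:parents}, is needed by an efficient learner. Second, the constants were chosen to keep the proofs short, and they are far too large for practical use. Third, we assume that $p$ factorizes exactly according to a polytree. It is open whether one can efficiently approximate, within a constant factor, the least divergence from an arbitrary Gaussian to the polytree models.

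Linearity also plays an essential role. It makes the contributions of the parents of a node orthogonal, so that they can be found one at a time. This fails for a binary node that is a noisy parity of two or more uniform parents, since the node is then independent of each of them. Our method therefore says nothing about discrete polytrees of unbounded in-degree.

\section*{Appendix A}

We prove the lower bound by a standard application of Fano's inequality \citep{Tsybakov2009}. See \citep{Wang2024} for related bounds for Gaussian trees. The hard instances are matchings.

\medskip
\noindent\textbf{Theorem A.1.} \emph{There are universal constants $n_0$ and $\epsilon_0>0$ with the following property. Let $n\ge n_0$ and $\epsilon\le\epsilon_0$. Suppose that a learner returns, for every centered Gaussian polytree distribution $p$ on $n$ variables, a distribution $\hat p$ with $\KL(p\|\hat p)\le\epsilon$ with probability at least $1/2$. Then it uses $\Omega(n\log n/\epsilon)$ samples.}

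\begin{proof}
Let $k=\lfloor n/2\rfloor$ and $t^2=A\epsilon/k$, where $A$ is a large constant and $A\epsilon_0$ is small. For a permutation $\psi$ of $\{1,\dots,k\}$, let $p_\psi$ have unit variances, correlation $t$ between $i$ and $k+\psi(i)$ for each $i\le k$, and no other correlations.

At most $2^k\lceil k/2\rceil!$ permutations agree with a given one in more than $k/2$ positions. So there is a set $\Pi$ of permutations with $\log|\Pi|=\Omega(k\log k)$, any two of which differ in at least $k/2$ positions. For distinct members of $\Pi$, the covariance matrices have squared Frobenius distance between $2A\epsilon$ and $4A\epsilon$, and their eigenvalues are in $[1/2,3/2]$. By Lemma \ref{lem:likelihood}, both $\KL$ and $\Bh$ between the two distributions are $\Theta(A\epsilon)$.

The Hellinger distance $(1-e^{-\Bh})^{1/2}$ is a metric, and its square is at most $\KL/2$. For large $A$, no $\hat p$ can therefore satisfy $\KL(p_\psi\|\hat p)\le\epsilon$ for two members of $\Pi$. Thus the learner identifies a uniformly random $\psi\in\Pi$ with probability at least $1/2$. If it uses $m$ samples, Fano's inequality gives $m\cdot O(A\epsilon)+\log2\ge\frac12\log|\Pi|$.
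\end{proof}

\end{document}
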